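\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title{Optimization error of finite element operator networks:\\ a width threshold and a fourth-power law on uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
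\maketitle

\begin{abstract}
In this paper, we analyze gradient descent for the finite element operator network (FEONet) with the mean-square residual loss. If the finite element matrix has size $N$ and condition number $\kappa$, linearization predicts about $\kappa^2$ iterations. We prove that this prediction has a threshold at width $n\approx\sqrt N$. We consider two-layer ReLU networks without output bias, Gaussian initialization and a fixed training set. The strongest bounds are for linear elements on uniform meshes of a cube, with Lipschitz diffusion and $C^2$ loads that vanish on the boundary. If $n\gtrsim\sqrt N(\log N)^{3/4}$, order $\kappa^2$ iterations suffice. If $n\lesssim\sqrt{N/\log N}$, then for every constant step size, with high probability, iterates $2$ through $cN\kappa^4/n^2$ are essentially no more accurate than the zero function on the convex hull of the samples. For a fixed width this plateau length is sharp up to a logarithm. Under a step size restriction, the lower bound extends to any depth, leaky ReLU activations, minibatches and momentum. On general quasi-uniform meshes it holds with $\kappa^2$ in place of $\kappa^4$.
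\end{abstract}

\section{Introduction}
Operator networks approximate the map from the data of a partial differential equation to its solution. Most of them are fitted to precomputed solutions. The finite element operator network (FEONet) of Lee, Ko and Hong \cite{FEONet} avoids this cost: it outputs finite element coefficients and is trained on the residual of the Galerkin system $A\alpha=F$. Whether this saves work depends on how long the training takes.

Hong, Ko and Lee \cite{HKL} bounded the approximation and generalization errors of the FEONet in terms of the condition number $\kappa=\kappa(A)$. They assumed that the loss is minimized exactly. They left the optimization error open, and proposed to study it through the neural tangent kernel \cite{NTK} and eigenvalue estimates for $A$. Later experiments show that training often makes little progress on fine meshes \cite{Sparse}.

The usual explanation is the conditioning of the loss. Its Hessian with respect to the coefficients is $A^TA$, which suggests $\kappa^2\simeq h^{-4}$ iterations on a mesh of size $h$. This motivates the preconditioned losses of Wen, Mishra and Zeinhofer \cite{WMZ}; see \cite{DeRyck,Rathore} for physics-informed networks. Convergence of gradient descent is known for sufficiently wide operator networks \cite{XLH,CSB}. These results do not give the cost of training a network of prescribed width as the mesh is refined.

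Our objective is to determine this cost for the problem
\begin{equation}\label{pde}
-\mathrm{div}(\boldsymbol a\nabla u)+\boldsymbol b\cdot\nabla u+c_0u=f(\cdot,\om)\ \text{ in }D,\qquad u=0\ \text{ on }\partial D .
\end{equation}
Let $N$ be the number of unknowns and $n$ the width of the last hidden layer. The output layer is dense, has no bias, and starts from Gaussian weights of the customary variance $1/n$. For uniform meshes and smooth loads vanishing on the boundary (Assumption \ref{unif}), we obtain the following results.

In Section \ref{sec:lower}, we show that a network with $n\le c\sqrt N$ stays on a plateau for
\[
c\,\frac{N}{n^2}\,\kappa^4
\]
iterations, with relative error close to one or larger. This holds at any depth, with minibatches and momentum, under a step size restriction (Theorem \ref{deep}). For full-batch gradient descent on two-layer ReLU networks with $n\le c\sqrt{N/\log N}$, no constant step size avoids it (Theorem \ref{allsteps}). The obstruction is one of optimization alone. It applies, for instance, to $f=(1+\om_1)f_0(x)$, where one neuron represents the discrete solution operator exactly.

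In Section \ref{sec:upper}, we show for two-layer ReLU networks and a fixed training set that both the exponent and the threshold are sharp up to logarithms. For fixed $n$, with probability at least about $1-(3/4)^n$, the plateau ends within $CN\kappa^4\log N$ iterations (Theorem \ref{escape}). For $n\ge C\sqrt N(\log N)^{3/4}$, training takes order $\kappa^2$ iterations (Theorem \ref{wide}). For a fixed network in two space dimensions, the first progress therefore comes after about $h^{-10}$ iterations, where linearization predicts $h^{-4}$.

The mechanism is as follows. A random output layer produces functions that oscillate on the scale of the mesh and have large residuals. When $n\ll\sqrt N$, gradient descent removes these residuals by shrinking the hidden activations, and the output layer hardly moves. The activations settle at a level proportional to $|A^TF|$. The force on the output layer is the product of the activations and $A^TF$, so this small quantity enters twice.

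The closest earlier work on this mechanism is by Kunin et al.\ \cite{Kunin}. They solved the gradient flow of a single linear neuron with whitened data, and found that an unbalanced initialization can produce a fast fitting phase followed by slow alignment. The underlying balance law for homogeneous layers is from \cite{DHL}. Failure caused by inactive neurons is studied in \cite{LSK,DJR}; Theorem \ref{deep} also applies to activations that cannot become inactive. Theorem \ref{wide} follows the kernel method of \cite{Du}, combined with a path length estimate of the kind proved in \cite{GBR}.

The next section fixes the framework and collects the estimates used throughout.

\section{Framework for the training of finite element operator networks}
Let $D\subset\R^d$, $d\le3$, be a bounded Lipschitz polytope. We assume that $\boldsymbol a\in L^\infty$ is uniformly elliptic, $\boldsymbol b\in W^{1,\infty}$, $c_0\in L^\infty$ and $c_0-\frac12\mathrm{div}\,\boldsymbol b\ge0$. The bilinear form $B[\cdot,\cdot]$ of \eqref{pde} is then bounded and coercive on $H^1_0(D)$. Let $\Omega=[0,1]^m$ and $f\in C(\Omega;L^2(D))$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm.

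\subsection{Finite element operator networks}
Let $\phi_1,\dots,\phi_N$ be the nodal basis of a Lagrange finite element subspace of $H_0^1(D)$, of fixed degree, on a quasi-uniform shape-regular mesh of size $h$. Put $\tilde A_{ik}=B[\phi_k,\phi_i]$ and $\tilde F_i(\om)=\int_Df(\cdot,\om)\phi_i$. We normalize by
\[
A=\tilde A/\|\tilde A\|,\qquad F=\tilde F/\|\tilde A\|,
\]
which only changes the unit of the step size. Thus $\|A\|=1$, $\kappa=\|A^{-1}\|$, and the finite element coefficients are $\alpha^*=A^{-1}F$.

The network and its prediction are
\begin{equation}\label{net}
\ha(\om)=W\psi(\om),\qquad \psi(\om)=\sigma(V\xi(\om)),\qquad \widehat u(\om)=\sum_k\ha_k(\om)\phi_k,
\end{equation}
with $W\in\R^{N\times n}$. The vector $\xi(\om)$ is the output of all earlier layers, with a final entry $1$ that carries the hidden bias. The entries of the initial matrix $W_0$ are always independent $\mathcal N(0,1/n)$ variables. For distinct samples $\om_1,\dots,\om_M$ with $f(\cdot,\om_i)\ne0$, the loss is
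\[
\LL(\ha)=\frac1{2M}\sum_{i=1}^M|A\ha(\om_i)-F(\om_i)|^2 .
\]
In particular, $\LL(0)$ is the loss of the zero prediction.

By the \emph{two-layer network} we mean \eqref{net} with $\xi=(\om,1)$, $\sigma(s)=\max\{s,0\}$ and $\sigma'(0)=0$, where $V_0$ has standard Gaussian entries independent of each other and of $W_0$. The explicit error estimate in \cite[Section 4]{HKL} is built from networks of this form.

Constants $c,C>0$ may depend on the data of \eqref{pde}, the mesh family, and the tolerances $\eps,\delta\in(0,1)$. From Proposition \ref{bias} on, they may also depend on the samples. They never depend on $h$, which is taken sufficiently small, and they depend on $n$ only in Theorem \ref{escape}. In the proofs we intersect finitely many events of probability at least $1-\delta$, and rescale $\delta$ and $\eps$ at the end.

\subsection{Estimates for finite element matrices and loads}
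We use the notation
\begin{gather*}
H=A^TA,\qquad a^2=\frac{\tr H}N,\qquad b(\om)=A^TF(\om),\qquad g=\max_{\Omega}|b|,\\
\rho=\sqrt{N/n},\qquad\theta=\frac n{\sqrt N},\qquad T_*=\frac{\rho^4}{g^2}.
\end{gather*}
Note that $n=\theta^2\rho^2$ and $\sqrt N=\theta\rho^2$. The number $T_*$ will bound the length of the plateau from below.

\begin{assumption}\label{unif}
The domain is $(0,1)^d$, and the elements are piecewise linear on the uniform Kuhn triangulation with spacing $h$. Moreover, $\boldsymbol a$ is Lipschitz, $f\in C(\Omega;C^2(\overline D))$, and $f=0$ on $\partial D$.
\end{assumption}

\begin{lemma}\label{fem}
We have $N\simeq h^{-d}$, $\kappa\simeq h^{-2}$ and $c\le a\le1$. Furthermore, $|\alpha^*(\om)|\lesssim\sqrt N$ and $|F(\om)|\lesssim\sqrt N/\kappa=o(1)$, and the reverse inequalities hold at each fixed $\om$ with $f(\cdot,\om)\neq0$. Finally,
\begin{equation}\label{Tstar}
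T_*\gtrsim \frac N{n^2}\kappa^p,
\end{equation}
where $p=2$ in general, $p=4$ under Assumption \ref{unif}, and $p=5/2$ under Assumption \ref{unif} without the boundary condition on $f$.
\end{lemma}

\begin{proof}
Recall that $\|\sum\alpha_k\phi_k\|_{L^2}^2\simeq h^d|\alpha|^2$ \cite{BS}. The inverse inequality gives $\|\tilde A\|\lesssim h^{d-2}$. Coercivity gives $\tilde A_{kk}\gtrsim h^{d-2}$ and $\|\tilde A^{-1}\|\lesssim h^{-d}$. Hence $a\gtrsim1$ and $\kappa\lesssim h^{-2}$. By duality $|\tilde F|\lesssim h^{d/2}$, so $|F|\lesssim h^2\sqrt N$ and $|\alpha^*|\lesssim\sqrt N$. If $f\ne0$, the Galerkin solutions converge to a nonzero function, so $|\alpha^*|\gtrsim\sqrt N$. The lower bounds for $\kappa$ and $|F|$ follow from $|\alpha^*|\le\kappa|F|$. Since $g\le\max|F|$, we obtain $p=2$.

Under Assumption \ref{unif}, $\phi_k$ is even about its node $x_k$ and has integral $h^d$. Thus $\tilde F_k=h^df(x_k)+O(h^{d+2})$. With $I_h$ denoting nodal interpolation,
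\[
(\tilde A^T\tilde F)_k=h^dB[\phi_k,I_hf]+O(h^{2d}).
\]
Integration by parts gives $B[\phi_k,f]=O(h^d)$. Also,
\[
|B[\phi_k,I_hf-f]|\lesssim\|\phi_k\|_{W^{1,1}}\|I_hf-f\|_{W^{1,\infty}}\lesssim h^d .
\]
Therefore $b_k=O(h^4)$ and $g^2\lesssim N\kappa^{-4}$. If $f$ does not vanish on $\partial D$, the argument still applies except at the $O(hN)$ nodes adjacent to the boundary. There $b_k=O(h^2)$, which gives $g^2\lesssim Nh^5$.
\end{proof}

\subsection{Random output layers}
Fix a probability measure $\QQ$ on $\Omega$, such as the input distribution or the empirical measure of the samples.

\begin{definition}
A prediction is \emph{$\eps$-untrained} if
\begin{equation}\label{untrained}
\|u-\widehat u\|_{L^1(\QQ;L^2(D))}\ge(1-\eps)\|u\|_{L^1(\QQ;L^2(D))}\quad\text{and}\quad\LL(\ha)\ge\LL(0)-4g^2/a^2 .
\end{equation}
\end{definition}
Under Assumption \ref{unif} and for fixed samples, the second inequality gives $\LL(\ha)\ge(1-C\kappa^{-2})\LL(0)$. The next lemma shows that the hidden layers cannot help until $W$ has moved.

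\begin{lemma}\label{frozen}
There are $C,\eps_0>0$ such that the following holds with probability at least $1-\delta$. First,
\begin{equation}\label{gram}
|W_0^TW_0-\rho^2I|+|W_0^THW_0-a^2\rho^2I|\le C\sqrt N .
\end{equation}
Second, if $\theta\le\eps\le\eps_0$ and $\|W-W_0\|\le\eps\rho$, then
\begin{equation}\label{iso}
\|W\|\le2\rho,\qquad\|W^THW-a^2\rho^2I\|\le C\eps\rho^2\le a^2\rho^2/2,
\end{equation}
and $W\psi$ is $C\eps$-untrained for every measurable $\psi:\Omega\to\R^n$.
\end{lemma}

\begin{proof}
For a symmetric matrix $P$ with $\|P\|\le1$, summing the variances of the entries gives
\begin{equation}\label{moment}
\EE\big|W_0^TPW_0-n^{-1}(\tr P)I\big|^2=(1+1/n)|P|^2\le2N .
\end{equation}
Markov's inequality yields \eqref{gram}, and \eqref{iso} follows because $\sqrt N=\theta\rho^2$. At every $\om$,
\begin{equation}\label{floor}
\tfrac12|AW\psi|^2-b\cdot W\psi\ge\tfrac14a^2\rho^2|\psi|^2-2\rho g|\psi|\ge-4g^2/a^2,
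\end{equation}
which is the bound on the loss.

Next let $U_k(\om)=\int_Du(\om)\phi_k$, so that $|U|\lesssim h^{d/2}\|u\|_{L^2}$. Since $\EE|W_0^TU|^2=|U|^2$, we may assume that $\int|W_0^TU|\dd\QQ\le C\int|U|\dd\QQ$. Let $\Pi$ be the $L^2(D)$-projection onto the finite element functions with coefficients in the range of $W$. By \eqref{iso}, $|W\psi|\ge|AW\psi|\gtrsim\rho|\psi|$, and hence
\[
\|\Pi u\|_{L^2}\lesssim\frac{|W^TU|}{h^{d/2}\rho}\le\frac{|W_0^TU|+\eps\rho|U|}{h^{d/2}\rho}.
\]
As $1/\rho\le\theta\le\eps$, we get $\int\|\Pi u\|_{L^2}\dd\QQ\le C\eps\int\|u\|_{L^2}\dd\QQ$. It remains to use $\|u-\widehat u\|_{L^2}\ge\|u\|_{L^2}-\|\Pi u\|_{L^2}$.
\end{proof}

\section{Lower bounds for the optimization error}\label{sec:lower}

\subsection{Networks of arbitrary depth}
In this subsection $\sigma$ is the ReLU, or a leaky ReLU with negative-side slope in $(0,1]$. The earlier layers may have any architecture and may be updated by any rule, so $\xi_t$ is arbitrary. At step $t$, a finite nonnegative measure $\nu_t$ on $\Omega$ encodes the batch and the step size. With $\gamma_t=HW_t\psi_t-b$ and $\Sigma_t=\mathrm{diag}\,\sigma'(V_t\xi_t)$, put
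\[
\Gamma^W_t=\int\gamma_t\psi_t^T\dd\nu_t,\qquad\Gamma^V_t=\int\Sigma_tW_t^T\gamma_t\xi_t^T\dd\nu_t .
\]
For a momentum parameter $\beta\in[0,1)$, the updates are
\begin{equation}\label{sgd}
W_{t+1}=W_t-\Gamma_t^W+\beta(W_t-W_{t-1}),\qquad V_{t+1}=V_t-\Gamma_t^V+\beta(V_t-V_{t-1}),
\end{equation}
with $W_{-1}=W_0$ and $V_{-1}=V_0$. Gradient descent with step $\eta$ is the case $\beta=0$, where $\nu_t$ has mass $\eta/M$ at each sample. Dividing each mass by the norm of the residual, when nonzero, gives gradient descent for the unsquared loss used in \cite{HKL}.

\begin{theorem}[Plateau at any depth]\label{deep}
For each $K>0$ there is $c>0$, depending also on $K$, with the following property. If $n\le c\sqrt N$, then with probability at least $1-\delta$ over $W_0$, every run of \eqref{sgd} with $|V_0|^2\le Kn$ and
\begin{equation}\label{step}
\rho^2\int|\xi_t|^2\dd\nu_t\le\frac{(1-\beta)^2}{32}\quad\text{for all }t
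\end{equation}
is $\eps$-untrained for all $t\le cT_*$.
\end{theorem}

For $\beta=0$, condition \eqref{step} is a step size restriction of the usual kind, since $\rho^2|\xi|^2$ is the scale of the curvature of the loss with respect to $V$.

\begin{proof}
Work on the event of Lemma \ref{frozen}, and suppose that $\|W_s-W_0\|\le\eps\rho$ for $s<t$. Put $y_s=AW_s\psi_s$. By \eqref{iso},
\[
\rho|\psi_s|+|W_s\psi_s|\le C|y_s|,\qquad|\gamma_s|\le|y_s|+g .
\]
The identity $z\sigma'(z)=\sigma(z)$ gives
\[
2\langle\Gamma_s^V,V_s\rangle=2\int\big(|y_s|^2-b\cdot W_s\psi_s\big)\dd\nu_s\ge\int\big(|y_s|^2-Cg^2\big)\dd\nu_s .
\]
By the Cauchy--Schwarz inequality and \eqref{step},
\[
|\Gamma_s^V|^2\le\frac{(1-\beta)^2}4\int\big(|y_s|^2+g^2\big)\dd\nu_s,\qquad|\Gamma_s^W|\le\frac C\rho\int\big(|y_s|^2+g^2\big)\dd\nu_s .
\]

We use the standard auxiliary sequence $\tilde V_s=V_s+\frac\beta{1-\beta}(V_s-V_{s-1})$, which satisfies $\tilde V_{s+1}=\tilde V_s-\Gamma_s^V/(1-\beta)$. Since $V_s-V_{s-1}=-\sum_{r<s}\beta^{s-1-r}\Gamma_r^V$, Young's convolution inequality gives
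\[
\sum_{s<t}|\langle\Gamma_s^V,V_s-V_{s-1}\rangle|\le\frac1{1-\beta}\sum_{s<t}|\Gamma_s^V|^2 .
\]
Expanding $|\tilde V_{s+1}|^2$ and summing over $s<t$, we find
\[
2\sum_{s<t}\langle\Gamma_s^V,V_s\rangle\le(1-\beta)|V_0|^2+\frac{2}{(1-\beta)^2}\sum_{s<t}|\Gamma_s^V|^2 .
\]
Let $\tau=\sum_{s<t}\nu_s(\Omega)$. The preceding estimates imply
\[
\sum_{s<t}\int|y_s|^2\dd\nu_s\le2(1-\beta)Kn+Cg^2\tau .
\]
Moreover, $\tau\le t(1-\beta)^2/\rho^2$, because $|\xi_s|\ge1$. Therefore
\begin{equation}\label{move}
|W_t-W_0|\le\frac1{1-\beta}\sum_{s<t}|\Gamma_s^W|\le C\rho\Big(\theta^2+\frac t{T_*}\Big).
\end{equation}
For small $c$, the right-hand side is at most $\eps\rho$. Induction on $t$ and Lemma \ref{frozen} complete the proof.
\end{proof}

For centered loads, a trainable output bias does not remove the plateau. We show this in continuous time. By a gradient flow we mean an absolutely continuous curve $\vartheta(\tau)$ of all parameters such that $\dot\vartheta=-\nabla\LL$ and $\frac{\mathrm d}{\mathrm d\tau}\LL=-|\dot\vartheta|^2$ almost everywhere, with any values $\sigma'(0)\in[0,1]$.

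\begin{proposition}\label{bias}
Let $\ha=W\psi+\alpha^\circ$, where $\alpha^\circ$ starts at zero. Suppose that $\sum_iF(\om_i)=0$, $|V_0|^2\le Kn$ and $|\xi_0(\om_i)|\le K$. If $n\le c\sqrt N/\log N$, then with probability at least $1-\delta$, every gradient flow satisfies $\LL\ge\LL(0)-4g^2/a^2$ for $\tau\le cT_*/\rho^2$. Here $c$ depends also on $K$.
\end{proposition}

This is the time covered by $cT_*$ steps of size $\rho^{-2}$.

\begin{proof}
Put $\mathcal E=\LL-\LL(0)$. Since the loads are centered, subtracting the sample mean from $\ha$ does not increase $\mathcal E$, and the result lies in the range of $W$. So \eqref{floor} gives $\mathcal E\ge-4g^2/a^2$ as long as $\|W-W_0\|\le\eps\rho$. By homogeneity,
\[
\frac12\frac{\mathrm d}{\mathrm d\tau}\big(|V|^2+|\alpha^\circ|^2\big)=-\mathcal E-\frac1{2M}\sum_i|A\ha(\om_i)|^2\le-\mathcal E .
\]
As $\mathcal E$ is nonincreasing, $\mathcal E(\tau)\le Kn/(2\tau)$. Up to the first time at which $\|W-W_0\|=\eps\rho$, the energy identity therefore bounds the length of the curve on $[\tau,2\tau]$ by $C(n+\tau g^2)^{1/2}$. The initial loss is $O(N)$, so the length on $[0,1/N]$ is $O(1)$. By Lemma \ref{fem}, $g\ge|F(\om_1)|/\kappa\ge N^{-C}$, so only $O(\log N)$ dyadic intervals are needed. Thus $|W_\tau-W_0|\le C(\sqrt n\log N+g\sqrt\tau)<\eps\rho$ in the stated range.
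\end{proof}

\subsection{Arbitrary step sizes}
One might hope to cross the plateau with larger steps. For two-layer networks we can exclude this.

\begin{theorem}[Plateau for every step size]\label{allsteps}
Let $\QQ$ be supported in the convex hull of the samples. There is $c>0$ such that, if $n\le c\sqrt{N/\log N}$, the following holds for each $\eta>0$. With probability at least $1-\delta$, the two-layer network trained by gradient descent with step $\eta$ is $\eps$-untrained for all $2\le t\le cT_*$.
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{frozen}, with $|V_0|^2\le Cn$ and $g\le1$. Let $w_j$ be the columns of $W$ and $v_j$ the rows of $V$. Write $\xi_i$, $\psi_i$, $b_i$ and $\gamma_i=HW\psi_i-b_i$ for the values at $\om_i$, and set
\[
z_{ji}=v_j\cdot\xi_i,\quad\psi_{ji}=\sigma(z_{ji}),\quad S_j=\max_i\psi_{ji},\quad G=W^THW,\quad Q_{ik}=\xi_i\cdot\xi_k\in[1,m+1].
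\]
One step of gradient descent reads
\begin{equation}\label{neuron}
w_j^+=w_j-\frac\eta M\sum_i\psi_{ji}\gamma_i,\qquad z_{ji}^+=z_{ji}-\frac\eta M\sum_{k:\,z_{jk}>0}Q_{ik}\big(G_{jj}z_{jk}+\zeta_{jk}\big),
\end{equation}
where $\zeta_{jk}=\sum_{j'\ne j}G_{jj'}\psi_{j'k}-w_j\cdot b_k$. A neuron with $S_j=0$ never moves again, and we call it dead. If $Z_j\ge0$ and $\zeta_{jk}\ge-Z_j$ for all $k$, the bounds on $Q$ give
\begin{equation}\label{key}
S_j^+\le\big[(1-\eta G_{jj}/M)S_j+\eta(m+1)Z_j\big]_+ .
\end{equation}
Put $\lambda=\eta a^2\rho^2$.

\medskip\noindent\emph{Case 1: $\lambda\le4M$.}
Suppose that $\|W_s-W_0\|\le\eps\rho$ for $s<t$. At these times, \eqref{iso} gives $G_{jj}\ge a^2\rho^2/2$, and the choice $Z_j=\max_k|\zeta_{jk}|$ satisfies $|Z|\le C(\eps\rho^2|S|+\rho g)$. For small $\eps$, \eqref{key} yields
\[
|S^+|\le\Big(1-\frac\lambda{8M}\Big)|S|+\frac{C\lambda g}\rho .
\]
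Hence the sum of $|S|^2$ over the first $t$ steps is at most $C(n/\lambda+tg^2/\rho^2)$. Since $|W^+-W|\le C\eta(\rho|S|^2+g^2/\rho)$, we again obtain
\begin{equation}\label{move2}
|W_t-W_0|\le C\rho\big(\theta^2+t/T_*\big).
\end{equation}
Induction and Lemma \ref{frozen} prove the claim, in this case for all $0\le t\le cT_*$.

\medskip\noindent\emph{Case 2: $\lambda>4M$.}
We show that all neurons are dead after two steps. The prediction then vanishes on the convex hull of the samples forever. Whenever $G_{jj}\ge a^2\rho^2/2$, \eqref{key} becomes
\begin{equation}\label{kill}
S_j^+\le\eta\big[CZ_j-c\rho^2S_j\big]_+ .
\end{equation}
Below, unmarked quantities refer to time $0$ and the superscript $+$ to time $1$. Let $l=\sqrt{\log N}$. With probability at least $1-\delta$, for all $i$ and all $j\ne j'$,
\[
|G_{jj'}|\le\frac{Cl}\theta,\qquad|w_j\cdot b_i|\le Cl,\qquad|\zeta_{ji}|\le Cl\rho,\qquad|w_j^TH\gamma_i|\le C(\rho^2S_j+l\rho).
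\]
Indeed, apart from the term $\psi_{ji}w_j^TH^2w_j$ in the last expression, each is the product of $w_j\sim\mathcal N(0,I/n)$ with an independent vector. These vectors have norms at most $C\rho$, $1$, $C\sqrt N$ and $C\sqrt N$, so Gaussian tails and a union bound apply.

By \eqref{kill}, only neurons in $J=\{j:0<S_j\le Cl/\rho\}$ can survive the first step, and they satisfy $S_j^+\le C\eta l\rho$. Since $\PP(0<S_j\le s)\le Ms$, we may assume that
\[
\#J\le Cnl/\rho,\qquad S_j\ge c/n\quad(j\in J).
\]
If $n\le N^{1/4}$, then $J$ is empty and we are done.

Otherwise $n$ is large, and Chebyshev's inequality lets us assume $\psi_i\cdot\psi_k\ge cn$ for all $i,k$. Applying \eqref{moment} with $P=H^3$ and using $\tr H^3\ge a^6N$, we may also assume
\[
\gamma_i^TH\gamma_k\ge cN-Cn\sqrt N\ge cN/2 .
\]
For $j,j'\in J$, possibly equal, \eqref{neuron} and minimization over $\eta$ now give
\[
G^+_{jj'}-G_{jj'}\ge-C\eta l\rho(S_j+S_{j'})+c\eta^2NS_jS_{j'}\ge-\frac{Cl^2\rho^2}N\,\frac{(S_j+S_{j'})^2}{S_jS_{j'}}\ge-\frac{Cl^3}\rho\ge-1 .
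\]
Thus $G_{jj}^+\ge a^2\rho^2/2$ and $G^+_{jj'}\ge-Cl/\theta$. Also, $|w_j^+\cdot b_i|\le Cl+C\eta l\sqrt n$. Using $\eta\rho^2\ge1$, we find for $j\in J$ that
\[
-\zeta_{ji}^+\le C\Big(\frac{nl}\rho\cdot\frac l\theta\cdot\eta l\rho+l+\eta l\sqrt n\Big)\le C\eta\rho^2(l^3\theta+l).
\]
By \eqref{kill}, a neuron can survive the second step only if $0<S_j^+\le C\eta(l^3\theta+l)$.

To bound the probability of this, condition on everything except the initial bias of neuron $j$, with $G_{jj}\ge a^2\rho^2/2$. The numbers $\zeta_{jk}$ do not depend on that bias. The values of the bias for which the neuron is initially alive form at most $M$ intervals, on each of which $z^+_{ji}$ is affine with slope at most $1-\eta G_{jj}/M\le-c\eta\rho^2$. The bias has a bounded density, so the conditional probability of $0<S_j^+\le s$ is at most $Cs/(\eta\rho^2)$. Summing over $j$, the probability of a survivor on the events above is at most $C\theta^2(l^3\theta+l)$. This is less than $\delta$ if $l\theta$ is small.
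\end{proof}

\section{Upper bounds for the training time}\label{sec:upper}

\subsection{The end of the plateau}
We now show that, for small steps, the plateau is a delay whose length is given by the preceding bound up to a logarithm.

\begin{theorem}[Fourth-power law]\label{escape}
Fix $n$, the samples, and $0<\lambda\le\inf_ha^2/(4m+4)$. Train the two-layer network by gradient descent with $\eta=\lambda/(a^2\rho^2)$. There are $c_1,c,C>0$, depending also on $n$ and $\lambda$, such that with probability at least $1-(3/4)^n-\delta$, the time
\[
T=\min\{t:\LL(\ha_t)\le(1-c_1)\LL(0)\}
\]
is at most $CN\kappa^4\log N$. Under Assumption \ref{unif}, on the same event,
\[
cN\kappa^4\le T\le CN\kappa^4\log N .
\]
If $M=1$, then also $|\ha_t(\om_1)-\alpha^*(\om_1)|\le\eps|\alpha^*(\om_1)|$ for all $t\ge CN\kappa^4\log(N/\eps)$.
\end{theorem}

\begin{proof}
The lower bound follows from Case 1 above and Lemma \ref{fem}. For the upper bound, note that \eqref{move2} gives $|W_t-W_0|\le CN^{-1/2}$ for $t\le N$. During this time,
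\begin{equation}\label{early}
\eta G=\lambda I+O(N^{-1/2}),\qquad W_t^Tb_i=W_0^Tb_i+O(N^{-1/2}|b_i|).
\end{equation}

\noindent\emph{Step 1: each neuron selects one sample.}
Consider the limiting iteration
\[
v^+=v-\frac\lambda M\sum_k\sigma(v\cdot\xi_k)\xi_k .
\]
All preactivations are nonincreasing, so the set of active samples is eventually a constant set $\mathcal I$. If the neuron is initially alive, then $\mathcal I\neq\emptyset$, because the largest activation retains at least the fraction $1-\lambda(m+1)$ at each step.

From then on, $z_{\mathcal I}^+=(I-\lambda Q_{\mathcal I}/M)z_{\mathcal I}$, where $Q_{\mathcal I}$ is the principal submatrix of $Q$. The iteration matrix is positive definite. The normalized iterates therefore converge to a nonnegative eigenvector of $Q_{\mathcal I}$, belonging to the smallest eigenvalue represented in $z_{\mathcal I}$. Since $Q_{\mathcal I}$ has positive entries, the Perron--Frobenius theorem shows that this is its largest eigenvalue, which is simple. So $z_{\mathcal I}$ is a multiple of the Perron vector. If $\#\mathcal I\ge2$, this confines $v$ to a proper subspace, since distinct $\xi_i$ are not parallel.

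Each iterate is one of finitely many invertible linear images of the Gaussian initial vector. Hence, almost surely, $\#\mathcal I\le1$ and no preactivation is ever zero. Choose $t_0$ and $s_0>0$, independent of $h$, such that with probability at least $1-\delta$ all $n$ limiting trajectories satisfy $|z_{ji}|\ge2s_0$ up to time $t_0$, and have at most one active sample at $t_0$. By \eqref{neuron} and \eqref{early}, the true trajectories differ from them by $O(N^{-1/2})$ up to that time. Thus each living neuron $j$ is active at exactly one sample $i(j)$ at time $t_0$, with activation at least $s_0$.

The index $i(j)$ is determined by the limiting trajectory, which is independent of $W_0$. A neuron is initially alive with probability at least $1/2$. So with probability at least $1-(3/4)^n$, some initially living neuron has $(W_0^Tb_{i(j)})_j>0$. We may also assume that $c|b_i|\le|(W_0^Tb_i)_j|\le C|b_i|$ for all $i,j$.

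A neuron active only at sample $i$ moves parallel to $\xi_i$. Since $Q_{ik}>0$, it stays inactive at the other samples as long as its activation does not exceed its value at $t_0$. Until then, the problem splits into independent groups, one for each sample. Fix a group, drop the index $i$, and restrict $W$ and $\psi$ to its living neurons. With $\tau=\eta/M$ and $\tau'=\tau|\xi|^2$, its iteration is
\begin{equation}\label{group}
\alpha=W\psi,\quad\gamma=H\alpha-b,\quad W^+=W-\tau\gamma\psi^T,\quad\psi^+=\sigma(\psi-\tau'W^T\gamma).
\end{equation}
Our choice of $\lambda$ gives $4\tau'\rho^2\le1$. Let
\[
\Delta=\tfrac12|F|^2-\tfrac12|A\alpha-F|^2=\tfrac12|A\alpha|^2-\gamma\cdot\alpha
\]
be the gain over the zero prediction.

\medskip\noindent\emph{Step 2: the gain becomes positive.}
Put $\mu=\lambda|\xi|^2/M$ and $p=W_0^Tb/(a^2\rho^2)$. Then $N^{-C}\le|p|\le C/N$, and the entries of $p$ are comparable in size. By \eqref{early}, a living neuron satisfies
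\[
\psi_j^+=\sigma\big((1-\mu)\psi_j+\mu p_j+O(N^{-1/2})(|\psi|+|p|)\big).
\]
For $s=t-t_0=O(\log N)$, this first gives $|\psi|\le C((1-\mu)^s+|p|)$. Summing the errors then shows that, up to and including the step at which it dies, the preactivation of neuron $j$ equals
\[
(1-\mu)^s\psi_j(t_0)+\big(1-(1-\mu)^s\big)p_j+o(1)\big((1-\mu)^s+|p|\big).
\]
In particular, the groups remain independent. Choose $t_1=t_0+O(\log N)$ so that $(1-\mu)^{t_1-t_0}=o(|p|)$ in every group. At time $t_1$, neurons with $p_j<0$ are dead, and those with $p_j>0$ satisfy $\psi_j=(1+o(1))p_j$. At least one group is nonempty, and every nonempty group has
\[
\Delta=\big(\tfrac12+o(1)\big)a^2\rho^2\sum_{p_j>0}p_j^2\ge N^{-C}|F|^2 .
\]

\noindent\emph{Step 3: logistic growth.}
We claim that along \eqref{group}, for $t\ge t_1$, the gain is nondecreasing and
\begin{equation}\label{balance}
\|W^TW-(\tau/\tau')\psi\psi^T-\rho^2I\|\le\rho^2/2 .
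\end{equation}
At $t_1$, the left-hand side is $O(\sqrt N)$. Suppose that the claim holds up to the current time. Since $\Delta>0$, we have $|\gamma|\le|F|=o(1)$ and $|\alpha|\le2\kappa|F|\le C\sqrt N$. By \eqref{balance}, $W^TW\ge\rho^2I/2$. Hence $|\psi|\le C$ and $\|W\|^2\le2\rho^2$.

Write $e=\psi^+-\psi=-\tau'\Theta W^T\gamma$. Here $\Theta$ is diagonal with entries in $[0,1]$, and $\Theta=I$ unless a neuron dies. We have $|e|=o(1)$ and $\alpha^+-\alpha=We-\tau(\psi\cdot\psi^+)\gamma$. Therefore
\begin{align}
\Delta^+-\Delta&\ge\frac{|e|^2}{\tau'}+\tau|\gamma|^2\psi\cdot\psi^+-2\rho^2|e|^2-\tau^2|\gamma|^2(\psi\cdot\psi^+)^2\notag\\
&\ge\frac{|e|^2}{4\tau'}+\frac\tau4|\gamma|^2|\psi|^2.\label{descent}
\end{align}
In the last line we used $0\le\tau\,\psi\cdot\psi^+\le1/2$ and $2\psi\cdot\psi^+\ge|\psi|^2-|e|^2$. On the surviving neurons, the matrix in \eqref{balance} changes by $\tau^2|\gamma|^2\psi\psi^T-(\tau/\tau')ee^T$, which has norm at most $4\tau(\Delta^+-\Delta)$. These changes sum to at most $2\tau|F|^2=o(1)$, and the claim follows.

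At all but at most $n$ steps no neuron dies, and \eqref{descent} gives
\[
\Delta^+-\Delta\ge\frac\tau4\big(|W^T\gamma|^2+|\gamma|^2|\psi|^2\big).
\]
If $|\alpha|^2\ge\Delta$, then $|\psi|^2\ge\Delta/(2\rho^2)$. Otherwise $-\gamma\cdot W\psi\ge\Delta/2$ and $|\psi|^2\le2\Delta/\rho^2$, so that $|W^T\gamma|^2\ge\rho^2\Delta/8$. In both cases, $\Delta^+-\Delta\ge\tau\Delta|\gamma|^2/(8\rho^2)$. Now $|\gamma|^2\ge(|F|^2-2\Delta)/\kappa^2$ and $|F|^2\simeq N/\kappa^2$. Hence $y=2\Delta/|F|^2$ satisfies
\[
y^+\ge y+\frac c{N\kappa^4}\,y(1-y).
\]
Starting from $y\ge N^{-C}$, it reaches $1/2$ within $CN\kappa^4\log N$ steps, after which $1-y$ decays at the rate $c/(N\kappa^4)$. If $M=1$, then \eqref{group} is valid forever, and $|\alpha-\alpha^*|\le\kappa|F|\sqrt{1-y}$ proves the last assertion.

\medskip\noindent\emph{Step 4: conclusion for general $M$.}
All groups have nonnegative gain. If they stay independent until $y\ge1/2$ in one of them, we are done. Otherwise, while they are still independent, $|\psi|$ rises from $o(1)$ to above $s_0/2$ in some group. Its increments are $o(1)$, so there is such a step, with no death, at which $s_0/4\le|\psi|<|\psi^+|\le s_0$. At this step, $0<-2\tau'\gamma\cdot\alpha+|e|^2$, and \eqref{descent} gives $\gamma\cdot\alpha\le2(\Delta^+-\Delta)$. Consequently,
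\[
2\Delta^+\ge\Delta+\gamma\cdot\alpha=\tfrac12|A\alpha|^2\ge\frac{\rho^2|\psi|^2}{4\kappa^2}\ge c\,\LL(0).\qedhere
\]
\end{proof}

\subsection{Wide networks}
It remains to show that $\sqrt N$ is the right threshold. Let $Y$ and $\Psi_t$ be the matrices with columns $\alpha^*(\om_i)$ and $\psi_t(\om_i)$. The training error is $E_t=W_t\Psi_t-Y$, and $|Y|\simeq\sqrt N$. We allow a separate step $\chi\eta$ for the hidden layer, where $0\le\chi\le1$. Ordinary gradient descent is the case $\chi=1$.

\begin{theorem}[Convergence above the threshold]\label{wide}
Train the two-layer network with $\eta=\lambda/n$, where $0<\lambda\le c$, and suppose that
\[
n\ge C\big(1+\sqrt{\chi N}\,(\log2\kappa)^{3/4}\big).
\]
Then, with probability at least $1-\delta$,
\[
|E_t|\le C|Y|e^{-c\lambda t/\kappa^2}\ \text{ for all }t,\qquad|E_t|\ge|Y|/2\ \text{ for }t\le c\kappa^2/\lambda .
\]
The upper bound also holds for a preconditioned system $(PA,PF)$ with $P$ invertible and $\|PA\|=1$, with $\kappa(PA)$ in place of $\kappa$.
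\end{theorem}

\begin{proof}
The functions $v\mapsto\sigma(v\cdot\xi_i)$ have kinks on distinct hyperplanes, so they are linearly independent. By Chebyshev's inequality we may therefore assume that $K=\Psi_0^T\Psi_0/M$ has its spectrum in $[k_0n,k_1n]$, for constants $k_0,k_1>0$. By Gaussian moment bounds \cite{Ver}, we may also assume that
\[
\|W_0\|\le C(\rho+1),\qquad|E_0|\le C\sqrt N,\qquad|\langle W_0\Psi_0,Y\rangle|\le C|Y| .
\]
Let $\mathcal TZ=\eta HZK$ and $\mathcal S=I-\mathcal T$. The operator $\mathcal T$ is self-adjoint, with spectrum in $[\mu_0,\lambda k_1]\subset(0,1/2]$, where $\mu_0=\lambda k_0/\kappa^2$. Put $q=1-\mu_0/2$. On a spectral band $[\mu,2\mu)$ with $\mu_0\le\mu\le1/2$,
\[
\sum_{t\ge0}q^{-t}\|\mathcal T\mathcal S^t\|\le2\mu\sum_{t\ge0}\Big(\frac{1-\mu}q\Big)^t\le4 .
\]
There are $O(\log2\kappa)$ such bands, and they are orthogonal. Thus
\begin{equation}\label{length}
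\sum_{t\ge0}q^{-t}|\mathcal T\mathcal S^tZ|\le\Lambda|Z|,\qquad\Lambda=C\sqrt{\log2\kappa}.
\end{equation}

Let $p_s=|\mathcal TE_s|$. Since $\eta|HE_s|\le Cp_s/n$, the updates satisfy
\begin{equation}\label{incr}
|W_{s+1}-W_s|\le Cp_s\|\Psi_s\|/n,\qquad|\Psi_{s+1}-\Psi_s|\le C\chi p_s\|W_s\|/n .
\end{equation}
Put $R=C_1(\Lambda\rho+1)$ with $C_1$ large, and $\epsilon=\chi R^2/n$. The hypothesis on $n$ makes $\Lambda\epsilon$ as small as we wish. We prove by induction on $t$ that
\[
\sum_{s<t}q^{-s}p_s\le2\Lambda|E_0| .
\]
If this holds for $t$, then summing \eqref{incr} shows, successively for $s\le t$, that $\|W_s\|\le R$ and $|\Psi_s-\Psi_0|\le C\epsilon\sqrt n\le\sqrt n$. For $s<t$, we can therefore write $E_{s+1}=\mathcal SE_s+\Xi_s$, where
\[
\Xi_s=-\frac\eta MHE_s\big(\Psi_s^T\Psi_{s+1}-\Psi_0^T\Psi_0\big)+W_s(\Psi_{s+1}-\Psi_s),\qquad|\Xi_s|\le C\epsilon p_s .
\]
Duhamel's formula and \eqref{length} give
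\[
\sum_{s\le t}q^{-s}p_s\le\Lambda|E_0|+C\Lambda\epsilon\sum_{s<t}q^{-s}p_s\le2\Lambda|E_0| .
\]
This closes the induction. The same formula gives $|E_t-\mathcal S^tE_0|\le C\Lambda\epsilon q^t|E_0|$, and the upper bound follows. Of the matrix $A$, we have used only $\|A\|=1$ and $\|A^{-1}\|=\kappa$.

For the lower bound, the inequality $(1-(1-\mu)^t)^2\le t\mu$ and Lemma \ref{fem} give
\[
|\mathcal S^tY-Y|^2\le t\langle\mathcal TY,Y\rangle\le Ct\lambda|AY|^2\le Ct\lambda N/\kappa^2 .
\]
Hence
\[
-\langle E_t,Y\rangle\ge|Y|^2-C|Y|-C\big(\sqrt{t\lambda}/\kappa+\Lambda\epsilon\big)|Y|^2,
\]
which is at least $|Y|^2/2$ in the stated range.
\end{proof}

\begin{remark}
Preconditioning and the scaling of the layers have separate effects. Theorem \ref{deep} uses only $\|A\|=1$ and $a\gtrsim1$, so it also applies to a preconditioned system with bounded condition number. There $g\lesssim\sqrt N$, and a plateau of $cN/n^2$ steps remains under \eqref{step}. If such a preconditioner is combined with $\chi=1/N$, Theorem \ref{wide} gives a width and an iteration count that are both independent of the mesh.
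\end{remark}

\section{Conclusion}
In this paper, we have studied the optimization error left open in \cite{HKL}. For two-layer networks, the kernel analysis proposed there gives the correct count of $\kappa^2$ iterations above a width of about $\sqrt N$. Below that width and under Assumption \ref{unif}, gradient descent needs at least $cN\kappa^4/n^2$ iterations for every constant step size. For a fixed network, this is the length of the plateau up to a logarithm. Every fixed network falls below the threshold as the mesh is refined, even when it can represent the discrete solution operator exactly.

Several questions remain. For narrow networks with several samples, our upper bound concerns the end of the plateau and does not assert convergence to zero loss. On unstructured meshes, the lower and upper exponents of $\kappa$ do not match. The two-layer constants depend on the training set, and the output bias is treated only for gradient flow with centered loads. Adaptive and quasi-Newton updates of the last two layers, as well as convolutional output layers, require a different analysis.

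\end{document}
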